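# Modal Realizability and Isospectral Lines for the Multiconductor Telegrapher's Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which modal propagation constants an $n$-phase transmission line can have and, generically, how many lines share them. The line constants are real, symmetric and independent of frequency, with positive definite inductance and capacitance. A polynomial of the appropriate degrees is the dispersion polynomial of such a line if and only if it satisfies a real-rootedness condition. If its projective curve is nonsingular, as it is for an open dense set of lines, then exactly $2^{n^2-n+1+c}$ lines share it, up to constant changes of conductor coordinates. Here $c$ is the number of ovals of the real dispersion curve, and its possible values are precisely $0,1,\dots,(n-1)^2$. We also show that the usual diagonalizability assumption fails at no more than $n(n-1)$ positive frequencies, and that strictly passive lines attain this bound for every $n$.

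## I. Introduction

The modes of a uniform transmission line are governed by the matrix
$$N(s):=(\mathbf Ls+\mathbf R)(\mathbf Cs+\mathbf G),$$
where $\mathbf L,\mathbf R,\mathbf C,\mathbf G$ are the inductance, resistance, capacitance and conductance per unit length [1]. Its eigenvalues are the squares of the propagation constants. Selvaratnam, Moreschini, Das, Parisini and Sandberg [2] analyse the ABCD and immittance matrices without assuming that $N(s)$ is diagonalizable. They obtain the impedance matrix from a *dual line*, in which $(\mathbf L,\mathbf R)$ and $(\mathbf C,\mathbf G)$ are exchanged. A line and its dual have the same propagation constants at every frequency. For a single phase, duality and rescaling are the only ambiguities. *How many multiconductor lines have the same modes, and which modes belong to a line at all?*

This paper answers the first question for generic lines (Theorems 1 and 3), and the second for all lines (Theorem 2). The number of lines depends on the topology of a real algebraic curve. For three phases it is generically $128$, $256$, $512$, $1024$ or $2048$, and each value occurs. The ability to prescribe modes then yields the exact maximum number of frequencies at which diagonalizability can fail (Theorem 4).

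Non-diagonalizable lines are treated in [3], [4], and their connection with branch points of the dispersion relation is studied for two coupled lines in [5]. The closest mathematical result is the Helton–Vinnikov theorem [6], by which every hyperbolic plane curve has a definite real symmetric determinantal representation. A nonsingular such curve of degree $m$ has $2^{(m-1)(m-2)/2}$ inequivalent ones [7], [8, Theorem 2.1]. Representations that respect cyclic or dihedral symmetries are constructed in [9], [10], with Hermitian matrices. A transmission line requires a representation that is both real symmetric and compatible with a reflection. Those results do not provide one, and to our knowledge neither the existence nor the number of such representations has been determined. Over $\mathbb C$, where positivity plays no role, related spectral data appear in the theory of Higgs bundles [11]. Our construction adapts the trace-form method of Bender [12] and Hanselka [13], adding the reflection and a topological count.

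Section II introduces the dispersion polynomial and its real curve. Section III counts the lines with a given nonsingular polynomial. Section IV proves the realization theorem and finds all values of the count. Diagonalizability is treated in Section V, and Section VI concludes.

### A. Preliminaries

*1) Linear algebra:* The imaginary unit is $\hat\jmath$ and the identity matrix is $\mathbf I$. Positive definiteness and semi-definiteness are written $\succ0$ and $\succeq0$. The adjugate of $A$ is $\operatorname{adj}A$, so Jacobi's formula reads $(\det A)'=\operatorname{tr}(A'\operatorname{adj}A)$.

*2) Polynomials:* A variable in a subscript denotes a partial derivative. Let $\mathcal P_n$ be the set of real polynomials
$$p(s,\mu)=\sum_{k+2l\le2n}p_{k,l}\,s^k\mu^l,\qquad p_{2n,0}=1,\quad p_{0,n}\ne0 .$$
The terms with $k+2l=2n$ form the *leading part* of $p$. We associate with $p$ the form
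$$P(s,\gamma,w):=w^{2n}p(s/w,\gamma^2/w^2)$$
and the curve $X:=\{P=0\}\subset\mathbb{CP}^2$.

**Definition 1 (Hyperbolicity).** A polynomial $p\in\mathcal P_n$ is

1. *hyperbolic* if $p(\cdot,\mu)$ has only real roots for every $\mu\ge0$;
2. *strictly hyperbolic* if $P(\cdot,\gamma,w)$ has $2n$ distinct real roots for every real $(\gamma,w)\ne0$;
3. *nonsingular* if $\nabla P$ has no zero in $\mathbb C^3\setminus\{0\}$.

If $p$ is hyperbolic, then $P(\cdot,\gamma,w)$ is real-rooted for all real $(\gamma,w)$, by scaling and continuity. Strict hyperbolicity is an open condition, because the unit circle is compact. The following facts are standard.

**Proposition 1.** *A nonsingular hyperbolic polynomial is strictly hyperbolic. Every hyperbolic polynomial is a limit in $\mathcal P_n$ of nonsingular hyperbolic polynomials.*

*Proof.* On a nonsingular curve, a multiple root over a real $(\gamma,w)$ is a ramification point of the projection $(s:\gamma:w)\mapsto(\gamma:w)$. Near it, the preimage of $\mathbb{RP}^1$ contains two crossing arcs. This is impossible, because hyperbolicity makes that preimage the real locus of $X$, which is smooth.

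For hyperbolic $p$ and $\epsilon>0$, the form $(1-\epsilon^2(\gamma^2+w^2)\partial_s^2)^{2n}P$ has distinct real roots over every real $(\gamma,w)\ne0$. This is Nuij's smoothing [14], as in [10, Lemma 2.3]. The form is even in $\gamma$, so $p$ is a limit of strictly hyperbolic members of $\mathcal P_n$. The singular members form an algebraic subset, which is proper because $s^{2n}+\mu^n+1$ is nonsingular. A further perturbation avoids them. ∎

## II. The Dispersion Polynomial

### A. Lines and their modes

The voltages and currents $v(t,\zeta),i(t,\zeta)\in\mathbb R^n$ satisfy
$$v_\zeta=-\mathbf L\,i_t-\mathbf R\,i,\qquad i_\zeta=-\mathbf C\,v_t-\mathbf G\,v. \tag{1}$$
Throughout, a *line* is a quadruple of constants that satisfies the standing assumption of [2].

**Assumption 1 (Constants).** $\mathbf L,\mathbf R,\mathbf C,\mathbf G$ are real symmetric $n\times n$ matrices, and $\mathbf L,\mathbf C\succ0$.

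A line is *passive* if $\mathbf R,\mathbf G\succeq0$, and *strictly passive* if $\mathbf R,\mathbf G\succ0$.

**Definition 2 (Equivalence).** Two lines are *equivalent* if they are related by
$$(\mathbf L,\mathbf R,\mathbf C,\mathbf G)\mapsto(T\mathbf LT^\top,\ T\mathbf RT^\top,\ T^{-\top}\mathbf CT^{-1},\ T^{-\top}\mathbf GT^{-1})$$
for an invertible $T\in\mathbb R^{n\times n}$.

This is the power-preserving change of coordinates $v\mapsto Tv$, $i\mapsto T^{-\top}i$. It leaves unchanged the *dispersion polynomial*
$$p(s,\mu):=\frac{\det(N(s)-\mu\mathbf I)}{\det(\mathbf{LC})}\in\mathcal P_n .$$
That polynomial carries the same information as the spectrum of the ABCD matrix
$$\Xi(s,d)=\exp\left(d\begin{bmatrix}0&\mathbf Ls+\mathbf R\\ \mathbf Cs+\mathbf G&0\end{bmatrix}\right).$$

**Proposition 2.** *Fix $d>0$. Two lines have the same dispersion polynomial if and only if their matrices $\Xi(\hat\jmath\omega,d)$ have the same characteristic polynomial for every $\omega\in\mathbb R$.*

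*Proof.* The eigenvalues of $\Xi(s,d)$ are $e^{\pm d\sqrt{\mu_k}}$, where $\mu_k$ are those of $N(s)$. This gives one implication. Conversely, the characteristic polynomials are entire in $s$, so they also agree for large real $s$. There the $\mu_k$ are positive, and hence determined by $e^{\pm d\sqrt{\mu_k}}$. ∎

### B. Reduction to a symmetric pencil

**Definition 3 (Pair).** A *pair* for $p\in\mathcal P_n$ consists of symmetric matrices $M\in\mathbb R[\gamma]^{2n\times2n}$ and $S\in\mathbb R^{2n\times2n}$ such that
$$\det(s\mathbf I-M(\gamma))=p(s,\gamma^2),\qquad S^2=\mathbf I,\qquad SM(\gamma)S=M(-\gamma).$$
Two pairs are *equivalent* if one constant orthogonal matrix conjugates the first to the second.

**Lemma 1.** *In every pair, $M$ has degree one. For each $p\in\mathcal P_n$, the classes of pairs for $p$ are in bijection with the classes of lines with dispersion polynomial $p$.*

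*Proof.* Given a line, put
$$\Pi(s,\gamma):=\begin{bmatrix}\mathbf Ls+\mathbf R&-\gamma\mathbf I\\-\gamma\mathbf I&\mathbf Cs+\mathbf G\end{bmatrix},\qquad W:=\operatorname{diag}(\mathbf L,\mathbf C)^{-1/2}.$$
Since $\det\Pi=\det(N(s)-\gamma^2\mathbf I)$, the identity $W\Pi W=s\mathbf I-M(\gamma)$ defines a pair with $S=S_0:=\operatorname{diag}(\mathbf I,-\mathbf I)$.

Two lines are equivalent exactly when their pencils $\Pi$ are congruent by a constant real matrix $\operatorname{diag}(T_1,T_2)$, because the coefficient of $\gamma$ forces $T_2=T_1^{-\top}$. The same criterion holds for the pencils $s\mathbf I-M$ of two pairs with $S=S_0$, because the coefficient of $s$ forces $T_1,T_2$ to be orthogonal. The map on classes is therefore well defined and injective.

Now take any pair. The roots of $p(\cdot,\gamma^2)$ are $O(|\gamma|)$ as $\gamma\to\infty$. By symmetry so is $\|M(\gamma)\|$, and hence $M=M_0+\gamma M_1$. The matrix $M_1$ anticommutes with $S$, and $\det M_1=p_{0,n}\ne0$. Both eigenspaces of $S$ thus have dimension $n$, and we may assume that $S=S_0$. Then
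$$s\mathbf I-M(\gamma)=\begin{bmatrix}s\mathbf I+A&-\gamma K\\-\gamma K^\top&s\mathbf I+B\end{bmatrix}$$
with $A,B$ symmetric and $K$ invertible. This is block-diagonally congruent to the pencil of the line
$$(\mathbf L,\mathbf R,\mathbf C,\mathbf G)=(\mathbf I,\ A,\ K^{-\top}K^{-1},\ K^{-\top}BK^{-1}).\qquad∎$$

### C. The real dispersion curve

Until the end of Section III, let $p$ be nonsingular and hyperbolic. Then $P$ is irreducible over $\mathbb C$. The affine curve $p=0$ is smooth: where $\mu\neq0$ it is locally isomorphic to $X$, and where $\mu=0$ we have $p_s\ne0$. Put
$$U:=\{(s,\mu)\in\mathbb C^2\mid p(s,\mu)=0,\ \mu\ne0\},\qquad U_{\mathbb R}:=U\cap\mathbb R^2 .$$
An *oval* is a compact connected component of the real curve $\{p=0\}\subset\mathbb R^2$. Let $c(p)$ be the number of ovals.

**Lemma 2.** *The set $U_{\mathbb R}$ has $2n$ components in $\mu>0$, on which $p_s$ never vanishes. It has $n+c(p)$ components in $\mu<0$.*

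*Proof.* By Proposition 1, the real curve in $\mu\ge0$ consists of $2n$ disjoint graphs $s=s_k(\mu)$ of simple roots. The leading part of $p$ is $\prod_{k=1}^n(s^2-\nu_k^2\mu)$ with $\nu_k>0$. It is positive where $\mu\le0$ and $s^2+|\mu|=1$, so the real curve is bounded in $\mu\le0$. That portion is a compact one-manifold with $2n$ boundary points. It therefore consists of $n$ arcs and the ovals. ∎

## III. Lines with the Same Modes

### A. Encoding a line by a function

Let $\mathcal B:=\mathbb R[s,\gamma]/(p(s,\gamma^2))$. This is a Dedekind domain, because $X$ is smooth. Its fraction field $\mathbb K$ has degree $2n$ over $\mathbb R(\gamma)$. Let $\sigma$ be the involution $\gamma\mapsto-\gamma$. Its fixed field $\mathbb F\subset\mathbb K$ consists of the rational functions, with real coefficients, on the curve $p=0$.

**Definition 4 (Square classes).** Let $\mathcal E$ be the group of nonzero $g\in\mathbb F$ that have even order at every point of $U$, modulo squares of elements of $\mathbb F$. Each class has a well-defined sign on each component of $U_{\mathbb R}$. Let $\mathcal E_+$ be the set of classes that have the sign of $p_s$ on every component in $\mu>0$.

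For nonzero $g\in\mathbb F$ and $x,y\in\mathbb K$, define
$$\langle x,y\rangle_g:=\operatorname{Tr}_{\mathbb K/\mathbb R(\gamma)}\frac{gxy}{p_s}=\sum_{k=1}^{2n}\frac{gxy}{p_s}\big(s_k(\gamma^2),\gamma\big), \tag{2}$$
where the sum is valid for all but finitely many real $\gamma$. Two classical facts are needed.

- **Euler's lemma** [13, Lemma 2.1 and Remark 2.2]. The form (2) is $\mathbb R[\gamma]$-valued and unimodular on a fractional $\mathcal B$-ideal $\mathfrak a$ if and only if $g\mathfrak a^2=\mathcal B$.
- **The Harder–Djoković theorem** [13, Theorem 1.2]. A unimodular symmetric bilinear form on a free $\mathbb R[\gamma]$-module of finite rank has an orthogonal basis whose diagonal values are nonzero real constants.

At the points of $X$ with $\gamma=0$, the function $\gamma$ is a local coordinate, so every nonzero $g\in\mathbb F$ has even order there. At the other affine points, the map to $U$ is unramified. Hence an ideal with $g\mathfrak a^2=\mathcal B$ exists exactly when $g$ represents a class in $\mathcal E$. It is then unique, by unique factorization of ideals.

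**Proposition 3.** *The classes of pairs for $p$ are in bijection with $\mathcal E_+$. The pair $(M,S)$ corresponds to*
$$g=e^\top\operatorname{adj}(s\mathbf I-M(\gamma))\,e, \tag{3}$$
*where $e\in\mathbb R^{2n}$ is any nonzero vector with $Se=e$.*

*Proof. Construction.* Let $g$ represent a class in $\mathcal E_+$, and let $g\mathfrak a^2=\mathcal B$. The $\mathbb R[\gamma]$-module $\mathfrak a$ is free of rank $2n$, and has an orthogonal basis with constant diagonal values. These values are positive by (2), so the basis can be taken orthonormal. Any two orthonormal bases differ by a constant orthogonal matrix, because a polynomial matrix that is orthogonal for real $\gamma$ is bounded.

Let $M$ represent multiplication by $s$ in such a basis. It is symmetric, with characteristic polynomial $p(s,\gamma^2)$. Uniqueness gives $\sigma\mathfrak a=\mathfrak a$, and
$$\langle\sigma x,\sigma y\rangle_g(\gamma)=\langle x,y\rangle_g(-\gamma).$$
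Thus $\sigma$ maps orthonormal bases to orthonormal bases. In coordinates it acts as $x(\gamma)\mapsto Sx(-\gamma)$, with $S$ constant and orthogonal. Since $\sigma$ is an involution that commutes with multiplication by $s$, $(M,S)$ is a pair.

Replacing $g$ by $gu^2$, with $u\in\mathbb F$, replaces $\mathfrak a$ by $u^{-1}\mathfrak a$. Multiplication by $u$ is an isometry between these ideals that commutes with $s$ and $\sigma$. The class of the pair therefore depends only on the class of $g$.

*Injectivity.* If $g$ and $g'$ give equivalent pairs, there is an $\mathbb R[\gamma]$-linear isometry $\mathfrak a\to\mathfrak a'$ that commutes with $s$ and $\sigma$. Being $\mathcal B$-linear, it is multiplication by some $u\in\mathbb K$. Commutation with $\sigma$ gives $u\in\mathbb F$, and nondegeneracy of the trace gives $g=g'u^2$.

*Surjectivity.* Take a pair and define $g$ by (3). It is even in $\gamma$ because $Se=e$, so $g\in\mathbb F$. Write elements of $\mathbb K$ as polynomials in $s$ over $\mathbb R(\gamma)$, and set
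$$\phi(x):=x(M(\gamma),\gamma)\,e\in\mathbb R(\gamma)^{2n}.$$
This is well defined by the Cayley–Hamilton theorem. It is injective because $\mathbb K$ is a field and $e\neq0$, and hence bijective by dimension. Moreover,
$$\phi(sx)=M\phi(x),\qquad \phi(\sigma x)(\gamma)=S\,\phi(x)(-\gamma).$$
For real $\gamma$, the orthogonal projector onto the $k$th eigenspace of $M(\gamma)$ is
$$\operatorname{adj}(s_k\mathbf I-M(\gamma))/p_s(s_k,\gamma^2).$$
Therefore $g/p_s\ge0$ on the real curve in $\mu>0$. The spectral theorem also shows that the sum in (2) equals $\phi(x)^\top\phi(y)$, and in particular $g\ne0$.

The set $\mathfrak a:=\phi^{-1}(\mathbb R[\gamma]^{2n})$ is thus a fractional ideal on which (2) is unimodular. By Euler's lemma, $g\mathfrak a^2=\mathcal B$, so $g$ represents a class in $\mathcal E_+$. The construction, applied to the preimage of the standard basis, returns $(M,S)$. ∎

### B. Counting the classes

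It remains to find which signs occur in $\mathcal E$, and how often. Results of this kind on real curves go back to Witt [15]. We give a direct proof of the version needed here.

**Lemma 3.** *The sign homomorphism $\mathcal E\to\{\pm1\}^{3n+c(p)}$ is onto, and its kernel has order $2^{(n-1)^2}$. Moreover, $c(p)\le(n-1)^2$.*

*Proof.* The curve $X$ has genus $(2n-1)(n-1)$. The involution $\sigma$ fixes exactly its $2n$ points with $\gamma=0$, since $(0:1:0)\notin X$. By the Riemann–Hurwitz formula, the genus $h$ of $Q:=X/\sigma$ satisfies
$$2(2n-1)(n-1)-2=2(2h-2)+2n,$$
so $h=(n-1)^2$. The set $Q\setminus U$ is the image of the points with $\gamma w=0$. It is finite, and its points are real by hyperbolicity.

Let $\tau$ denote complex conjugation. Then $Q/\tau$ is a compact connected surface with nonempty boundary and Euler characteristic $1-h$. It has at most $h+1$ boundary circles (Harnack's inequality). Each oval is one of them, and another passes through $\mu=0$. Hence $c(p)\le h$.

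The fundamental group of $Q/\tau$ is free of rank $h$, and deleting boundary points does not change it. Thus $U/\tau$ has exactly $2^h$ double covers up to isomorphism, including the disconnected one.

For a class in $\mathcal E$, the Riemann surface of $y=\sqrt g$ is an unramified double cover of $U$. It carries the involution $(z,y)\mapsto(\tau z,\bar y)$. This identifies $\mathcal E$ with the isomorphism classes of double covers of $U$ equipped with an involution $\tilde\tau$ that lifts $\tau$. To obtain the inverse map, compactify such a cover. By Riemann's existence theorem, the meromorphic functions that change sign between its sheets form a one-dimensional space over $\mathbb C(Q)$. The antilinear involution $y\mapsto\overline{y\circ\tilde\tau}$ fixes a nonzero element of this space, uniquely up to a factor in $\mathbb F$. Take $g=y^2$.

Over a component of $U_{\mathbb R}$, the lift $\tilde\tau$ fixes both sheets if the sign of $g$ is positive, and exchanges them otherwise. If all signs are positive, the quotient by $\tilde\tau$ is a double cover of $U/\tau$, and pullback reverses this operation. The kernel therefore has order $2^h$.

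Finally, let $\Gamma$ be one component of $U_{\mathbb R}$. It is closed in $U$, and $\tau$ exchanges its two sides. Cut two copies of $U$ along $\Gamma$ and reglue them crosswise. The map that acts as $\tau$ on each copy of $U\setminus\Gamma$ extends to this cover. It exchanges the sheets over $\Gamma$ and fixes them over every other component. The corresponding class is negative on $\Gamma$ alone, and products of such classes give all sign patterns. ∎

Combining these results gives the count.

**Theorem 1 (Isospectral lines).** *Let $p\in\mathcal P_n$ be nonsingular and hyperbolic. Up to equivalence, exactly*
$$2^{\,n^2-n+1+c(p)}$$
*lines have dispersion polynomial $p$. Each of the $2^{n+c(p)}$ sign patterns of (3) on the components of $U_{\mathbb R}$ in $\mu<0$ belongs to exactly $2^{(n-1)^2}$ of them.*

*Proof.* By Lemma 1 and Proposition 3, the classes of lines correspond to $\mathcal E_+$. Membership of $\mathcal E_+$ prescribes $2n$ signs and, by Lemma 2, leaves $n+c(p)$ free. Apply Lemma 3, noting that $(n-1)^2+n=n^2-n+1$. ∎

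### C. Implications of the count

**Remark 1 (Stored energy).** The free signs have a physical meaning. A real point $(s,-k^2)\in U$ gives a non-oscillating standing-wave solution of (1),
$$v=e^{st}v_0\cos k\zeta,\qquad i=e^{st}i_0\sin k\zeta,\qquad v_0,i_0\in\mathbb R^n\setminus\{0\}.$$
The vector $u=(i_0,-\hat\jmath v_0)$ lies in the kernel of $\Pi(s,\hat\jmath k)$. Smoothness and symmetry give $\operatorname{adj}\Pi=\lambda uu^\top$ with $\lambda\ne0$. The upper left block of $\operatorname{adj}\Pi$ is even in $\gamma$, so $\lambda$ is real, and (3) is a nonnegative multiple of $\lambda$. By Jacobi's formula,
$$\det(\mathbf{LC})\,p_s=\lambda\,(i_0^\top\mathbf Li_0-v_0^\top\mathbf Cv_0).$$
Wherever $gp_s\ne0$, its sign therefore tells whether the wave stores more magnetic or more electric energy. Theorem 1 shows that this balance can be reversed independently on every arc and oval, without changing any propagation constant.

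**Remark 2 (Duality).** If a line has the pair $(M,S)$, its dual has the pair $(M,-S)$. A constant real matrix that commutes with $M$ acts as an element of $\mathbb K$ that is algebraic over $\mathbb R$, and so is a real scalar. Hence $M$ determines $S$ up to sign, and the two choices are inequivalent. Duality thus accounts for exactly one factor of two. It also follows that $2^{n^2-n+c(p)}$ of the $2^{(2n-1)(n-1)}$ Helton–Vinnikov representations of $X$ come from lines. All of them do precisely when $c(p)=(n-1)^2$.

**Example 1.** Let $\mathbf L=\mathbf I$ and $\mathbf R=\operatorname{diag}(5,1)$, and let $\mathbf Cs+\mathbf G$ be either
$$\begin{bmatrix}5s+19&8s+31\\8s+31&13s+51\end{bmatrix}\quad\text{or}\quad\begin{bmatrix}13s+27&8s+17\\8s+17&5s+11\end{bmatrix}.$$
With $x=s+3$, both strictly passive lines have
$$p=\mu^2-(18x^2-16)\mu+(x^2-1)(x^2-4).$$
They are inequivalent, since $\operatorname{tr}(\mathbf{RC})$ equals $38$ and $70$. Neither is equivalent to the dual of the other, since $\mathbf L^{-1}\mathbf R$ and $\mathbf C^{-1}\mathbf G$ have spectra $\{1,5\}$ and $\{2,4\}$. The curve
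$$\mu=9x^2-8\pm\sqrt{(16x^2-15)(5x^2-4)}$$
is nonsingular and has one oval, lying over $x^2\le4/5$. There are consequently sixteen inequivalent lines with these modes.

## IV. Realizable Modes

### A. Characterization

The existence part of Theorem 1 extends to singular curves by compactness.

**Theorem 2 (Realization).** *A polynomial $p\in\mathcal P_n$ is the dispersion polynomial of a line if and only if it is hyperbolic. Such a line is passive if and only if all roots of $p(\cdot,0)$ are nonpositive, and strictly passive if and only if they are all negative.*

*Proof.* Necessity follows from Lemma 1, because $M(\gamma)$ is real symmetric for real $\gamma$.

Conversely, approximate a hyperbolic $p$ by nonsingular hyperbolic polynomials, using Proposition 1. By Theorem 1 they have pairs $(M^{(m)},S^{(m)})$. The symmetric matrices $M^{(m)}(0)$ and $M^{(m)}(1)$ are bounded, because their characteristic polynomials converge. Each $M^{(m)}$ has degree one and each $S^{(m)}$ is orthogonal. A subsequence therefore converges to a pair for $p$, and Lemma 1 gives a line.

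The passivity statements follow from
$$p(s,0)=\det(s\mathbf I+\mathbf L^{-1}\mathbf R)\det(s\mathbf I+\mathbf C^{-1}\mathbf G).\qquad∎$$

**Remark 3 (Genericity).** The discriminant of $P$ is a rational function of the line constants. It is not identically zero, by Proposition 1 and Theorem 2. Theorem 1 therefore applies to an open dense set of lines, whose complement has measure zero.

### B. The number of ovals

To see which counts occur, we start from a Harnack curve. Viro's patchworking construction [16, Appendix], applied to the triangle with vertices $(0,0)$, $(2n,0)$, $(0,n)$, gives a real polynomial $f(s,y)$ with that Newton polygon and the following properties:

1. its leading part is $\prod_{k=1}^n(y-y_ks^2)$, with the $y_k$ real and distinct;
2. its real zero set contains $(n-1)^2$ ovals on which $\nabla f\ne0$, one for each interior lattice point.

**Lemma 4.** *Let $n\ge2$ and $c\in\{0,\dots,(n-1)^2\}$. There is a real polynomial supported in this triangle, with property 1, whose zero set in $\mathbb C^2$ is smooth and whose real zero set has exactly $c$ ovals.*

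*Proof.* Add a small generic linear form to $f$. Both properties persist, and the real critical points become nondegenerate, hence finite in number, with distinct critical values. For a regular value $t$, let $m(t)$ be the number of ovals of $\{f=t\}$. Near $t=0$ we have $m(t)\ge(n-1)^2$.

For large $t$ we have $m(t)=0$. Indeed, take an unbounded branch of $\{f=0\}$, together with a disc that meets it and contains all real critical points. Their union is a connected unbounded set on which $f<t$. An oval of $\{f=t\}$ would surround a critical point, and so would meet this set.

Now let $t$ range over a bounded interval. By property 1, for large $a$ the part of $\{f=t\}$ in $|s|\ge a$ consists of $2n$ disjoint graphs on which $f_y\ne0$. The part in $|s|\le a$ is uniformly bounded. Morse theory therefore applies on this strip. The function $m$ is constant between critical values. At a critical value, one oval appears or disappears, or two strands reconnect. Each event changes $m$ by at most one.

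Hence $m(t)=c$ on some open interval. Choose $t$ in it, avoiding the finitely many complex critical values of $f$, and take $f-t$. ∎

A change of variables turns each of these curves into a dispersion curve.

**Theorem 3 (Attainable counts).** *For lines with a nonsingular dispersion polynomial, the possible values of $c(p)$ are exactly $0,1,\dots,(n-1)^2$. Each is attained by a strictly passive line.*

*Proof.* The upper bound is in Lemma 3. For $n=1$, take $p=(s+1)(s+2)-\mu$.

For $n\ge2$, let $f$ be given by Lemma 4. Choose $\alpha>-\min_ky_k$ and put $q(s,\mu):=f(s,\mu-\alpha s^2)$. As $\mu\to\infty$,
$$\mu^{-n}q(\sqrt\mu\,s,\mu)\to\prod_{k=1}^n\big(1-(\alpha+y_k)s^2\big),$$
which has $2n$ distinct real roots. So does $q(\cdot,\mu)$ for all $\mu\ge\beta$, if $\beta$ is large. A constant multiple $p$ of $q(s+\delta,\mu+\beta)$ is then a strictly hyperbolic member of $\mathcal P_n$. For large $\delta$, the roots of $p(\cdot,0)$ are negative.

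The curve $X$ is nonsingular where $\gamma w=0$, because the roots in $s$ are simple there. It is nonsingular elsewhere by Lemma 4. The substitutions are polynomial automorphisms of the real plane, so $c(p)=c$. Theorem 2 supplies the line. ∎

## V. Failure of Diagonalizability

We now return to the assumption that [2] avoids. Call $\omega>0$ an *exceptional frequency* if $N(\hat\jmath\omega)$ is not diagonalizable. A discriminant limits the number of such frequencies.

**Lemma 5.** *Every line has at most $n(n-1)$ exceptional frequencies.*

*Proof.* Let $r(s,\mu)$ be the product of the distinct monic irreducible factors of $\det(\mu\mathbf I-N(s))$ over $\mathbb R(s)$. It lies in $\mathbb R[s,\mu]$ by Gauss's lemma. For large real $s$, the matrix $N(s)$ is a product of positive definite matrices, and is therefore diagonalizable. Hence $r(s,N(s))=0$ for those $s$, and so for all $s$.

The roots of $r(s,\cdot)$ are $O(|s|^2)$. Its discriminant is thus a nonzero real polynomial in $s$ of degree at most $2n(n-1)$. Away from the zeros of this discriminant, $N(s)$ is annihilated by a polynomial with simple roots, and is diagonalizable. At most half of the zeros lie in the open upper half-plane. ∎

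To attain the bound, every zero of the discriminant must lie on the imaginary axis. Theorem 2 allows this to be arranged directly in the polynomial.

**Theorem 4 (Exceptional frequencies).** *For every $n$, the maximum number of exceptional frequencies of a line is $n(n-1)$. It is attained by a strictly passive line.*

*Proof.* By Lemma 5, it suffices to give an example for $n\ge2$. Let $a_k:=2^k$ and $b>2a_n^{3/2}$, and define
$$f(s,\mu):=(1+\epsilon^2\partial_\mu^2)\prod_{k=1}^n\big(\mu-q_k(s)\big),\qquad q_k(s):=a_ks^2+bs+a_k^2 .$$
Each $q_k$ has two distinct negative roots. For $j\ne k$, the difference
$$q_k-q_j=(a_k-a_j)(s^2+a_j+a_k)$$
has degree two and no real root. Thus, at $\epsilon=0$, a constant multiple of $f$ is strictly hyperbolic, with negative roots at $\mu=0$. These properties persist for small $\epsilon>0$. By Theorem 2, that multiple is the dispersion polynomial of a strictly passive line.

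Write $f(s,\mu)=F(-s^2,\mu-bs)$, where
$$F(x,y):=(1+\epsilon^2\partial_y^2)\prod_{k=1}^n(y+a_kx-a_k^2).$$
Fix $j<k$. The $j$th and $k$th factors vanish at $(a_j+a_k,-a_ja_k)$. Every other factor has the nonzero value $-(a_l-a_j)(a_l-a_k)$ there. Substitute
$$x=a_j+a_k+\epsilon\xi,\qquad y=-a_ja_k+\epsilon\eta .$$
Then $\epsilon^{-2}F$ is a polynomial in $(\xi,\eta,\epsilon)$. At $\epsilon=0$ it is a nonzero multiple of
$$\psi(\xi,\eta)=(\eta+a_j\xi)(\eta+a_k\xi)+2 .$$
The equations $\psi=\psi_\eta=0$ have two real solutions, with $\xi=\pm\sqrt8/(a_k-a_j)$. At both, their Jacobian determinant is $\psi_\xi\psi_{\eta\eta}\ne0$. For small $\epsilon>0$, the implicit function theorem gives two real points at which
$$F=F_y=0,\qquad F_x\ne0 .$$
Their $x$-coordinates are distinct and close to $a_j+a_k$. The sums $2^j+2^k$ are all different, so this produces $n(n-1)$ distinct positive values of $x$.

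At each of these points, set $s=\hat\jmath\sqrt x$ and $\mu=y+bs$. Then $f=f_\mu=0$, while $f_s=-2sF_x\ne0$. In particular, $\mu$ is a multiple eigenvalue of $N(s)$. If $N(s)$ were diagonalizable, $N(s)-\mu\mathbf I$ would have rank at most $n-2$. Its adjugate would vanish, and Jacobi's formula would give $f_s=0$. Hence every $\omega=\sqrt x$ is exceptional. ∎

## VI. Conclusion

For constant symmetric line parameters with $\mathbf L,\mathbf C\succ0$, hyperbolicity is the only restriction on a dispersion polynomial in $\mathcal P_n$, and passivity can be read from its roots at $\mu=0$. When the curve is nonsingular, the spectrum of the ABCD matrix at all frequencies leaves exactly $2^{n^2-n+1+c}$ inequivalent lines, where $c$ can be any integer from $0$ to $(n-1)^2$. Diagonalizability fails at no more than $n(n-1)$ positive frequencies, and strict passivity does not lower this maximum.

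The count has not been established for singular curves, which include those of uncoupled lines with $n\ge2$. The results also concern the matrices allowed by Assumption 1. A prescribed arrangement of wires imposes further constraints, and we have not determined how many of the isospectral lines satisfy them.
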